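# A short proof, by recurrence, of the limit theorems for lagged covariance and cross-covariance operators in Cartesian products of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kühnert (2022) stated limits for the scaled mean squared errors of empirical lagged covariance and cross-covariance operators of stacked stationary processes, under summability conditions on fourth moments. We give a short, self-contained proof. By Poincaré recurrence, these conditions force every lagged tensor product to be deterministic, so both the estimation errors and the limiting constants vanish. The covariance theorems and the bounds for unknown means follow in full, without growth conditions on the lag or the Cartesian powers. The cross-covariance limit follows for jointly stationary centered processes, except when their cross-covariances alternate in sign and the two step sizes differ by an odd number. We show that the published statement is false in that case, and also without joint stationarity.

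**MSC2020 subject classifications:** 60G10, 62M10, 47B10.

**Keywords and phrases:** Functional time series, lag-$h$-covariance operator, lag-$h$-cross-covariance operator, recurrence.

## 1. Introduction

In *Functional Time Series Analysis*, serial dependence is usually described by *lag-$h$-covariance operators*, and dependence between two series by *lag-$h$-cross-covariance operators*. Fitting autoregressive or linear models leads to these operators for vectors of consecutive observations. The length of the vectors may grow with the sample, so one needs to know how it affects the estimation error.

**Related work** Bosq [3] treats covariance estimation for linear processes, Hörmann & Kokoszka [5] treat $L^p$-$m$-approximable processes, and Rice & Shum [11] study cross-covariance operators. Stacked observations are used by Aue & Klepsch [1]. Our subject is the main result of Kühnert (2022, [7]): Theorem 4.1 there, its cross-covariance version Theorem 4.3, and their companions for unknown means, Theorems 4.2 and 4.4. The only earlier proofs we know are those in [7]. A later article [8] concerns upper bounds under $L^p$-$m$-approximability. We did not have its text at hand, and nothing below depends on it.

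Our two tools are classical. One is Poincaré's recurrence theorem [10], whose measure-theoretic proof goes back to Carathéodory [4] and is included below. The other is symmetrization by an independent copy, see [9].

**Contributions** Given stationary processes $\boldsymbol X=(X_k)_{k\in\mathbb Z}$ and $\boldsymbol Y=(Y_k)_{k\in\mathbb Z}$, Cartesian powers $m,n\in\mathbb N$ and step sizes $p,q\in\mathbb N$, put

$$\mathscr X_k:=(X_{a+(k-m)p})_{a=m,\dots,1},\qquad \mathscr Y_k:=(Y_{b+(k-n)q})_{b=n,\dots,1}.\tag{1.1}$$

For centered processes, $\mathscr C_h=\mathbb E(\mathscr X_0\otimes\mathscr Y_h)$ is estimated by the average $\hat{\mathscr C}_h$ of the $\mathscr L$ products $\mathscr X_k\otimes\mathscr Y_{k+h}$ available from samples of sizes $M$ and $N$. The main result of [7] asserts, under a summability condition, that $\hat{\mathscr C}_h$ is unbiased and

$$\frac{\mathscr L}{m\wedge n}\,\mathbb E\|\hat{\mathscr C}_h-\mathscr C_h\|^2\longrightarrow\tau\qquad(M\to\infty),\tag{1.2}$$

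where $\tau$ is an explicit series. The proof there expands the error into a multiple sum, counts index pairs, and takes limits in three regimes for covariances and five for cross-covariances. For unknown means it also needs fourth-moment asymptotics of the sample mean.

We replace all these steps by one observation: the summability condition makes each $X_s\otimes Y_t$ deterministic. For $p=q$, every summand of $\hat{\mathscr C}_h$ then equals $\mathscr C_h$, and every term of $\tau$ is zero. A few more lines settle $p\ne q$, including the one case in which (1.2) fails. The proof is short because the hypothesis of [7] is far more restrictive than it appears. Appendix B shows what replaces (1.2) for non-degenerate processes.

**Structure** Section 2 gives three examples, Section 3 fixes notation, Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A. They do not use the side result in Appendix B.

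## 2. Motivational examples

All processes in this section are real-valued, and $N=M$, $h=0$. The first example shows that the hypothesis of [7] cannot be relaxed to admit Gaussian white noise while keeping a finite limit in (1.2).

**Example 2.1** (White noise). Let $X_k=Y_k$ be i.i.d. standard normal, $m=n$ and $p=q=1$. Each entry of the matrix $\hat{\mathscr C}_0$ averages $\mathscr L$ uncorrelated products, of variance $2$ on the diagonal and $1$ elsewhere. The left side of (1.2) is therefore $m+1$, which diverges as $m\to\infty$.

The other two examples satisfy every listed hypothesis of [7, Theorem 4.3]. In both, each $X_0Y_i$ is constant, so the summability condition holds and $\tau=0$. Let $(\varepsilon_k)_k$ be independent fair signs.

**Example 2.2** (No joint stationarity). Let $X_k=\varepsilon_k$, $Y_k=\varepsilon_0$ and $m=n=p=q=1$. Each process is stationary, but the pair is not. Here $\mathscr C_0=1$, whereas $\hat{\mathscr C}_0=M^{-1}\varepsilon_0\sum_{k=1}^M\varepsilon_k$ has mean zero. The left side of (1.2) is $M+1$. Thus joint stationarity, which the proof in [7] uses tacitly, has to be assumed.

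**Example 2.3** (Alternating signs). Let $X_k=Y_k=(-1)^k\varepsilon_0$, $m=n=1$, $p=\lfloor\sqrt M\rfloor$ and $q=p+1$, so that $p\sim q$ as required in [7]. Then $\mathscr X_k\mathscr Y_k=(-1)^{k-1}$. Hence $\mathscr C_0=-1$ and $\hat{\mathscr C}_0\in\{0,1/\mathscr L\}$, and the left side of (1.2) is at least $\mathscr L\to\infty$.

## 3. Definitions and basics

### 3.1. General notation

The processes $\boldsymbol X$ and $\boldsymbol Y$ take values in real separable Hilbert spaces $\mathcal U$ and $\mathcal V$. Stationary means strictly stationary. We write $Z':=Z-\mathbb EZ$, and $\wedge,\vee$ for minimum and maximum. Operators carry the Hilbert–Schmidt norm and inner product. The operator $x\otimes y:=\langle x,\cdot\rangle y$ has norm $\|x\|\|y\|$. An operator from $\mathcal U^m$ to $\mathcal V^n$ consists of $mn$ blocks, and its squared norm is the sum of theirs.

### 3.2. Lagged covariance and cross-covariance operators

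Put $C_l:=\mathbb E(X_0'\otimes Y_l')$ and $\mathscr C_h:=\mathbb E(\mathscr X_0'\otimes\mathscr Y_h')$. Given samples $X_1,\dots,X_M$ and $Y_1,\dots,Y_N$, let $K$ be the set of $k$ for which all entries of $\mathscr X_k$ and $\mathscr Y_{k+h}$ are observed. This is an interval of integers, and we assume $\mathscr L:=\#K\ge1$. The estimators of [7] are

$$\hat{\mathscr C}_h:=\frac1{\mathscr L}\sum_{k\in K}\mathscr X_k\otimes\mathscr Y_{k+h},\qquad 
\hat{\mathscr C}'_h:=\frac1{\mathscr L-1}\sum_{k\in K}(\mathscr X_k-\bar{\mathscr X})\otimes(\mathscr Y_{k+h}-\bar{\mathscr Y}).$$

The first is used for centered processes. The second, whose prime is only a label, is used for unknown means and requires $\mathscr L\ge2$. In it, $\bar{\mathscr X}$ and $\bar{\mathscr Y}$ are the averages of $\mathscr X_k$ and $\mathscr Y_{k+h}$ over $k\in K$.

The *covariance setting* is the special case $\boldsymbol Y=\boldsymbol X$, $N=M$, $n=m$, $q=p$.

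## 4. Main results

Theorems 4.1–4.4 carry the same numbers as their counterparts in [7].

### 4.1. General assumptions

**Assumption 4.1.** The process $((X_k,Y_k))_{k\in\mathbb Z}$ is stationary and has finite fourth moments.

In the covariance setting, this says only that $\boldsymbol X$ is a stationary $L^4$-process. Define

$$\gamma(i,j):=\mathbb E\big\langle(X_0\otimes Y_i)',(X_j\otimes Y_{i+j})'\big\rangle .$$

The next two conditions are Assumptions 4.7 and 4.6 of [7], respectively.

**Assumption 4.2.** $\sum_{i,j\in\mathbb Z}|\gamma(i,j)|<\infty$.

**Assumption 4.3.** $\sum_{i,j,k\in\mathbb Z}|\mathbb E\langle X_0'\otimes X_i',X_j'\otimes X_k'\rangle|<\infty$, and likewise for $\boldsymbol Y$.

After a shift of the index $i$, each limiting constant in [7, (4.12) and (4.18)] has the form

$$\tau=\sum_{i,j\in\mathbb Z}w(j)\,\gamma(i,j),\tag{4.1}$$

with a bounded weight $w$ determined by the asymptotic regime. For example, in the covariance setting $w=0$ if $hp\to\pm\infty$. If $hp$ converges, then $w(j)=(1-|j|/m^*)\vee0$ for $m\to m^*$, and $w=1$ for $m\to\infty$.

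We allow any bounded $w$ and any dependence of $N,h,m,n,p,q$ on $M$. This covers all regimes at once. The further assumptions of [7] on the growth of these parameters are not needed.

### 4.2. Preliminaries

**Lemma 4.1.** *Let $U$ be a random variable and $(W_k)_{k\in\mathbb Z}$ a stationary process, each with values in a separable metric space. If $g\ge0$ is continuous and $\sum_{k\ge1}\mathbb E\,g(U,W_k)<\infty$, then $g(U,W_k)=0$ a.s. for every $k\in\mathbb Z$.*

**Lemma 4.2.** *Let Assumptions 4.1–4.2 hold, with $\boldsymbol X,\boldsymbol Y$ centered. Then $X_s\otimes Y_t=C_{t-s}$ a.s. for all $s,t\in\mathbb Z$. Consequently $\gamma\equiv0$ and $\tau=0$.*

### 4.3. Estimation of lag-$h$-covariance operators

**Theorem 4.1.** *In the covariance setting, let Assumptions 4.1–4.2 hold, with $\boldsymbol X$ centered. Then $\hat{\mathscr C}_h=\mathscr C_h$ a.s. and $\tau=0$. In particular, $\hat{\mathscr C}_h$ is unbiased and*

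$$\lim_{M\to\infty}\frac{\mathscr L}{m}\,\mathbb E\|\hat{\mathscr C}_h-\mathscr C_h\|^2=\tau .$$

**Theorem 4.2.** *In the covariance setting, let Assumptions 4.1 and 4.3 hold. Then $\hat{\mathscr C}'_h=\mathscr C_h$ a.s. and $\tau=0$. In particular, $\hat{\mathscr C}'_h$ is unbiased and*

$$\limsup_{M\to\infty}\frac{\mathscr L}{m}\,\mathbb E\|\hat{\mathscr C}'_h-\mathscr C_h\|^2\le3\tau .$$

### 4.4. Estimation of lag-$h$-cross-covariance operators

The only obstruction is the one met in Example 2.3, namely

$$q-p\ \text{ is odd}\qquad\text{and}\qquad C_1=-C_0\ne0.\tag{4.2}$$

**Theorem 4.3.** *Let Assumptions 4.1–4.2 hold, with $\boldsymbol X,\boldsymbol Y$ centered. Then $\tau=0$, and the following hold.*

(a) *If (4.2) does not hold, then $\hat{\mathscr C}_h=\mathscr C_h$ a.s. In particular, $\hat{\mathscr C}_h$ is unbiased, and (1.2) holds along any sequence of such parameters.*

(b) *If (4.2) holds and $\mathscr L\ge2$, then $\hat{\mathscr C}_h$ is biased, and the left side of (1.2) is at least $\mathscr L\|C_0\|^2/4$.*

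**Theorem 4.4.** *Let Assumptions 4.1 and 4.3 hold. Then $\hat{\mathscr C}'_h=\mathscr C_h$ a.s. and $\tau=0$. In particular, $\hat{\mathscr C}'_h$ is unbiased and*

$$\limsup_{M\to\infty}\frac{\mathscr L}{m\wedge n}\,\mathbb E\|\hat{\mathscr C}'_h-\mathscr C_h\|^2\le3\tau .$$

**Remarks 4.1.** (a) The hypotheses of [7, Theorem 4.3] imply $\mathscr L\to\infty$. For jointly stationary processes, the limit asserted there is thus true exactly when (4.2) occurs for only finitely many $M$. If one understands the notation $\mathscr C_h$ to presuppose that $\mathbb E(\mathscr X_k\otimes\mathscr Y_{k+h})$ does not depend on $k$, then (4.2) is impossible by (A.2) below, and part (a) is the whole theorem.

(b) In Theorem 4.1, $\mathscr C_0=\mathscr X_0\otimes\mathscr X_0$ a.s. has rank at most one. The eigenfunction results [7, Corollary 4.2 and Theorem 4.5] additionally require eigenvalues $c_1>c_2>\dots>0$, so their hypotheses cannot be met.

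## 5. Conclusions

**Summary** One recurrence argument proves Theorems 4.1, 4.2 and 4.4 of [7]. For jointly stationary processes, it also proves Theorem 4.3 of [7] in every case in which that theorem is true. It shows at the same time that the hypotheses admit only degenerate processes.

**Outlook** Applications need a condition that is uniform in the lag, rather than summable over it. Proposition B.1 gives one for centered processes with equal step sizes. Extending it to unknown means and unequal step sizes would be a natural next step.

## Appendix A: Proofs

*Proof of Lemma 4.1.* Let $B$ belong to a countable base of the state space of $(W_k)_k$. The events

$$\{W_k\in B,\ W_l\notin B\text{ for all }l>k\},\qquad k\in\mathbb Z,$$

are disjoint and equally probable, hence null. So, almost surely, the path has no last visit to any basic set, and therefore every $W_k$ is the limit of a subsequence of $W_1,W_2,\dots$ The summability hypothesis gives $g(U,W_l)\to0$ a.s. as $l\to\infty$. By continuity along that subsequence, $g(U,W_k)=0$. □

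*Proof of Lemma 4.2.* Let $(\tilde{\boldsymbol X},\tilde{\boldsymbol Y})$ be an independent copy of $(\boldsymbol X,\boldsymbol Y)$. Then

$$\mathbb E\|X_0\otimes Y_i-\tilde X_0\otimes\tilde Y_i\|^2=2\gamma(i,0),$$

which is summable over $i$. Lemma 4.1, with $U=(X_0,\tilde X_0)$, $W_i=(Y_i,\tilde Y_i)$ and $g$ the squared norm above, gives $\gamma(i,0)=0$ for all $i$. Thus $X_0\otimes Y_i$ equals its mean $C_i$ a.s., and by stationarity so does $X_s\otimes Y_{s+i}$. □

*Proof of Theorem 4.1, and of Theorem 4.3 for $p=q$.* By Lemma 4.2, $\tau=0$, and the $(a,b)$ block of $\mathscr X_k\otimes\mathscr Y_{k+h}$ is a.s.

$$X_{a+(k-m)p}\otimes Y_{b+(k+h-n)q}=C_{d_{ab}+k(q-p)},\qquad d_{ab}:=b-a+(h-n)q+mp.\tag{A.1}$$

The same block of $\mathscr C_h$ is $C_{d_{ab}}$. For $p=q$, every summand of $\hat{\mathscr C}_h$ therefore equals $\mathscr C_h$ a.s. □

*Proof of Theorem 4.3 for $p\ne q$.* We first show that $C_t=\sigma^tC_0$ for all $t$, with $\sigma\in\{-1,1\}$. If all $C_t$ vanish, take $\sigma=1$. Otherwise, use Lemma 4.2 to fix one realization with $x_s\otimes y_t=C_{t-s}$ for all $s,t$. Then $x_1\ne0$. Evaluating $x_1\otimes y_{t+1}=x_0\otimes y_t$ at $x_1$ gives $y_{t+1}=\sigma y_t$, where $\sigma:=\langle x_0,x_1\rangle/\|x_1\|^2$. Hence $C_{t+1}=\sigma C_t$ for all $t\in\mathbb Z$. This two-sided sequence is nonzero and satisfies $\|C_t\|^2\le\mathbb E\|X_0\|^2\,\mathbb E\|Y_0\|^2$, so $|\sigma|=1$.

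Now (A.1) reads

$$\mathscr X_k\otimes\mathscr Y_{k+h}=\sigma^{k(q-p)}\,\mathscr C_h\quad\text{a.s.}\tag{A.2}$$

Condition (4.2) says exactly that $\sigma^{q-p}=-1$, which proves (a). Under (4.2), we get $\hat{\mathscr C}_h=\theta\,\mathscr C_h$ a.s., where $\theta=\mathscr L^{-1}\sum_{k\in K}(-1)^k$ satisfies $|\theta|\le1/2$. Since $\|\mathscr C_h\|^2=mn\|C_0\|^2>0$, (b) follows. □

*Proof of Theorems 4.2 and 4.4.* The terms with $j=0$ and $k=i$ in Assumption 4.3 give $\sum_i\mathbb E\|X_0'\|^2\|X_i'\|^2<\infty$. Apply Lemma 4.1 with $U=X_0'$, $W_i=X_i'$ and $g(u,v)=\|u\|^2\|v\|^2$. At $i=0$ it yields $X_0'=0$ a.s. Hence every $X_k$ equals $\mathbb EX_0$ a.s., and likewise every $Y_k$ equals $\mathbb EY_0$. So $\hat{\mathscr C}'_h=0=\mathscr C_h$ a.s. and $\gamma\equiv0$. □

## Appendix B: Side results

For non-degenerate processes, the natural scaling is $\mathscr L/(mn)$. The calculation below is the classical one of Bartlett [2], applied block by block as in [7].

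**Proposition B.1.** *Let Assumption 4.1 hold, with $\boldsymbol X,\boldsymbol Y$ centered and $p=q$. With $d_{ab}$ from (A.1), put $\bar\gamma(j):=(mn)^{-1}\sum_{a=1}^m\sum_{b=1}^n\gamma(d_{ab},j)$. Then*

$$\frac{\mathscr L}{mn}\,\mathbb E\|\hat{\mathscr C}_h-\mathscr C_h\|^2=\sum_{|k|<\mathscr L}\Big(1-\frac{|k|}{\mathscr L}\Big)\bar\gamma(kp).\tag{B.1}$$

*Suppose further that $G(j):=\sup_i|\gamma(i,j)|$ is summable and that $\mathscr L\to\infty$.*

(a) *The quantity (B.1) equals $\sum_{k\in\mathbb Z}\bar\gamma(kp)+\mathrm o(1)$.*

(b) *If also $m\vee n\to\infty$, and $r(j):=\lim_{|i|\to\infty}\gamma(i,j)$ exists for every $j$, then it equals $\sum_{k\in\mathbb Z}r(kp)+\mathrm o(1)$.*

*Proof.* The $(a,b)$ block of the error is the average of $\mathscr L$ consecutive terms of a centered stationary sequence. Two terms at distance $k$ have expected inner product $\gamma(d_{ab},kp)$. Expanding the square and summing over the blocks gives (B.1).

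The remainder in (a) is at most $\sum_j(1\wedge(|j|/\mathscr L))\,G(j)$ in absolute value. This tends to zero by dominated convergence.

For (b), any given integer equals $d_{ab}$ for at most a fraction $1/(m\vee n)$ of the pairs $(a,b)$. Hence $\bar\gamma(j)\to r(j)$ for every $j$. As $|\bar\gamma-r|\le2G$, dominated convergence gives $\sum_j|\bar\gamma(j)-r(j)|\to0$, and (b) follows from (a). □

**Remarks B.1.** (a) The conditions on $\gamma$ admit non-degenerate processes. If $\boldsymbol X,\boldsymbol Y$ are also jointly Gaussian, Isserlis' formula [6], which writes a fourth moment as the sum over the three pairings, gives

$$\gamma(i,j)=\mathbb E\langle X_0,X_j\rangle\,\mathbb E\langle Y_0,Y_j\rangle+\langle C_{i+j},C_{i-j}\rangle .$$

If the first term and $\|C_j\|$ are absolutely summable over $j$, then $G$ is summable and $r(j)$ is the first term.

(b) The expansion [7, (A.13)] has time difference $k$ where (B.1) has $kp$. In the limit taken there, the weights that depend on $m$ also pass from the first argument of $\gamma$ to the second. By Lemma 4.2, neither discrepancy affects the truth of [7, Theorem 4.1].
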